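\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Vb}{\mathbf V}
\newcommand{\EE}{\mathbb E}
\newcommand{\sI}{\mathsf I}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\newcommand{\cW}{\mathcal W}
\newcommand{\tO}{\tilde O}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\defeq}{\overset{\text{\tiny def}}{=}}

\begin{document}

\title{Hidden Markers and the Long-Block Capacity of the\\ Segmented Deletion and Duplication Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the segmented deletion and duplication channel, each block of $\ell$ input bits independently loses a bit with probability $p$, has a bit repeated with probability $q$, or passes intact. The receiver is not told where the blocks end. For all fixed $p,q$ for which the output length is random, we determine the capacity up to $O(\ell^{-2})$ and show that, to this precision, revealing the block boundaries is worth their full entropy. Unless $p+q=1/2$ or $p=q\geq 1/4$, we also find the coefficient of $\ell^{-2}$, and we prove that the remainder lies between $c\,\ell^{-2}(\log\ell)^{-1/2}$ and $\ell^{-2}(\log\ell)^{-1/12}$ for large $\ell$ and some $c>0$. The capacity then has no asymptotic expansion in integer powers of $\ell$ and $\log\ell$. The remainder comes from weak markers at the block boundaries, which the drift of the channel hides from the receiver.
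\end{abstract}

\section{Introduction}
Fix a block length $\ell\geq2$ and $p,q\geq0$ with $p+q\leq1$. The segmented deletion and duplication channel cuts its binary input into blocks of $\ell$ bits. Independently in each block, it picks a uniformly random position and
\begin{itemize}
\item deletes the bit there with probability $p$,
\item repeats that bit with probability $q$,
\item does nothing otherwise.
\end{itemize}
The resulting words are concatenated without separators. We call a deletion or a duplication an \emph{edit}, and write $E_i\in\{-1,0,1\}$ for the change in length of block $i$. If $\Yb_s$ is the output of $s$ blocks, then by Dobrushin's theorem \cite{Dob} the capacity is
\begin{equation}\label{eq:dob}
C=\lim_{s\to\infty}\frac1{s\ell}\max_{X^{s\ell}}I(X^{s\ell};\Yb_s)\,.
\end{equation}

Segmented channels go back to Liu and Mitzenmacher \cite{LM}, whose work on zero-error codes was continued in \cite{AVG,LHT}. The Shannon capacity has been approached by giving the sequence $(E_i)$ to the receiver \cite{FD,WDA}. The capacity $C_{SI}$ with this side information satisfies
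\begin{equation}\label{eq:sandwich}
C_{SI}-H_b(p,q)/\ell\leq C\leq C_{SI}\,,
\end{equation}
where $H_b(p,q)$ is the entropy of $E_i$. Mirghasemi and Tchamkerten \cite{MT} expanded $C_{SI}$ in the regime $(p+q)\log\ell\to0$, and gave the estimate $C=1-(p+q)(\log\ell)/\ell+O(1/\ell)$. The two sides of \eqref{eq:sandwich} differ at order $1/\ell$, so this method can go no further. It leaves two questions open. How much does the loss of the boundaries cost? And can the transmitter, who does know where the blocks end, profit from that knowledge?

In this paper we answer both questions for fixed $p,q$ and large $\ell$, assuming that $E_i$ is not deterministic. The lower bound in \eqref{eq:sandwich} is tight up to $O(\ell^{-2})$. Outside two line segments of the $(p,q)$ triangle we also obtain the $\ell^{-2}$ term. The next term is smaller only by a fractional power of $\log\ell$, and no stationary input attains it.

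The i.i.d.\ deletion channel behaves differently. For small deletion probability $d$ its capacity is $1+d\log d-A_1d+A_2d^2+O(d^{3-\epsilon})$, and a stationary input with independent runs attains this expansion \cite{KM} (see also \cite{KMS}). We take from \cite{KM} the idea of trading output entropy against a run-length statistic, and from \cite{MT} the formula for the output entropy of a given block.

Our main step is a theorem about markers. Markers and watermarks are normally meant to be seen by the receiver \cite{DM}. Here the transmitter wants to bias the bits near each boundary while the output stays almost uniform. For independent markers, detecting such a bias amounts to finding the trail of a random walk in noise \cite{ACHZ,KL}, and it is known from directed polymers that arbitrarily weak disorder matters in one dimension \cite{CV}. A converse for $C$ must allow arbitrary dependence between blocks, including dependence designed to cancel the trail. We handle this with a test built by repeated squaring and averaging.

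We use the following notation. Logarithms are to base $2$, and $\sigma\defeq p+q$. Throughout, $p$ and $q$ are fixed and
\begin{equation}\label{eq:nondeg}
\sigma>0,\qquad p<1,\qquad q<1\,,
\end{equation}
which says that $E_i$ is not deterministic. Asymptotics refer to $\ell\to\infty$. Implied constants may depend on $p,q$ but not on the input law. The symbol $\tO$ hides a fixed power of $\log\ell$, and \emph{negligible} means $O(\ell^{-a})$ for every $a$. Expectation under i.i.d.\ fair bits is written $\EE_0$, and all norms $\|\cdot\|_P$ of functions of bits refer to that law. For a sequence $x$ we put $x\langle j\rangle\defeq(x_{j+t})_t$. The $2k$ \emph{central bits} of a sequence are those with indices $-k<t\leq k$.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. The appendix collects the run statistics of fair bits.

\section{Main Results}\label{sec:main}
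An \emph{input} is a random sequence $X=(X_j)_{j\in\mathbb Z}$ whose law is invariant under the shift by $\ell$. Block $i$ occupies positions $(i-1)\ell+1,\dots,i\ell$. The information and the output entropy deficit per block are
\[
\sI\defeq\lim_{s\to\infty}\frac{I(X^{s\ell};\Yb_s)}s\,,\qquad
\sD\defeq\lim_{s\to\infty}\frac{\EE|\Yb_s|-H(\Yb_s)}s\geq0\,.
\]
The limits exist because $H(\Yb_s)$ and $H(\Yb_s|X^{s\ell})$ are subadditive. Dobrushin's theorem, with blocks as letters, also gives $\ell C=\sup\sI$ over all inputs \cite{Dob}, \cite[Theorem 3]{CR}.

Let $\chi(j)\defeq j\log j$ and $L\defeq\lceil\log^3\ell\rceil$. For a word $\xb$, let $R_L(\xb)$ be the sum of $\chi(\text{length})$ over its runs of length at most $L$, and put
\[
\sR\defeq\lim_{s\to\infty}\EE R_L(X^{s\ell})/s\,.
\]
We also need a function of the run that straddles a boundary. Set $\phi(x)=0$ if $x_0\neq x_1$. Otherwise, if the run through $x_0,x_1$ has $a$ bits at indices $\leq0$ and $b$ bits at indices $\geq1$, set
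\[
\phi(x)\defeq\chi(a+b)-\chi(a)-\chi(b)\,.
\]
Define $\phi_k$ in the same way, with $a,b$ replaced by $\min(a,k),\min(b,k)$. It depends on the $2k$ central bits, lies in $[0,2k]$, and is nondecreasing in $k$.

\begin{proposition}\label{prop}
For every input,
\begin{equation}\label{eq:prop}
\sI=\ell-p+q-H_b(p,q)-\sigma\log\ell-\sD+\frac\sigma\ell\,\sR-\frac{\sigma^2}\ell\,\EE\phi_\ell(X)+\mathcal E\,,
\end{equation}
where $0\leq\mathcal E\leq O(\sD/\log^2\ell)+\tO(\ell^{-2})$.
\end{proposition}

The term in $\phi_\ell$ rewards inputs whose runs tend to stop at the boundaries, and $\sD$ is the price. So we need to know how large
\[
\bias(f)\defeq\EE f(X)-\EE_0f
\]
can be, for a function $f$ of a few central bits, when $\sD$ is small. Let
\[
\psi(\theta)\defeq pe^{-\mathrm i\theta}+1-\sigma+qe^{\mathrm i\theta}
\]
be the characteristic function of $E_i$. We call $(p,q)$ \emph{regular} if $\psi$ has no real zero. This excludes exactly the cases $p+q=1/2$ and $p=q\geq1/4$.

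\begin{theorem}\label{thm:marker}
Assume \eqref{eq:nondeg}.
\begin{itemize}
\item[i.] Let $f$ be a fixed nonconstant function of finitely many central bits. There is $c>0$ such that, for all large $\ell$, some input has $\sD=O(1/\ell)$ and $\bias(f)\geq c\,(\log\ell)^{-1/2}$.
\item[ii.] Let $(p,q)$ be regular and fix $\delta>0$. For all large $\ell$, every input with $\sD\leq\ell^{-\delta}$ and every $[0,1]$-valued function $f$ of at most $4\log\log\ell$ central bits satisfy
\[
|\bias(f)|\leq(\log\ell)^{-1/11}\,.
\]
\end{itemize}
\end{theorem}

To a receiver who knows the boundaries, a bias $\beta$ shows up as an entropy deficit of order at least $\beta^2$ per block. Part i says that the drift $E_1+\dots+E_i$ hides a much larger bias than this would allow. Part ii says that no dependence between blocks can hide a constant bias.

\subsection*{Asymptotics}
Define
\[
K\defeq\sum_{j\geq1}\frac{j\log j}{2^{j+1}}\simeq1.29,\qquad
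K'\defeq\sum_{j\geq1}\frac{(j-3)\,j\log j}{2^{j+1}}\simeq1.74,\qquad
V\defeq\sum_{j\geq1}\frac{j^2(\log j-K)^2}{2^{j+1}}\simeq3.33,
\]
and
\begin{align*}
c_1&\defeq p(K-1)+q(K+1)-H_b(p,q)\,,\\
c_2&\defeq\frac{\ln2}2\,V(p+q)^2-K'(p+q)(p+2q)\,.
\end{align*}

\begin{theorem}\label{thm:cap}
Assume \eqref{eq:nondeg}, and define $\eta_\ell$ by
\begin{equation}\label{eq:cap}
C=1-(p+q)\frac{\log\ell}\ell+\frac{c_1}\ell+\frac{c_2+\eta_\ell}{\ell^2}\,.
\end{equation}
\begin{itemize}
\item[i.] We have $\eta_\ell=O(1)$, and $\eta_\ell\geq c\,(\log\ell)^{-1/2}$ for some $c>0$ and all large $\ell$.
\item[ii.] If $(p,q)$ is regular, then $\eta_\ell\leq(\log\ell)^{-1/12}$ for all large $\ell$.
\end{itemize}
\end{theorem}

In the regular case, $\eta_\ell\to0$ while $\eta_\ell\log\ell\to\infty$. Hence $C$ has no asymptotic expansion in integer powers of $\ell$ and $\log\ell$. We do not determine the exact order of $\eta_\ell$, nor whether it tends to zero when $(p,q)$ is not regular.

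\begin{corollary}\label{cor}
Assume \eqref{eq:nondeg}.
\begin{itemize}
\item[i.] $C_{SI}-C=H_b(p,q)/\ell+O(\ell^{-2})$.
\item[ii.] There is $c>0$ such that, for all large $\ell$, every input whose law is invariant under the shift by one bit satisfies
\[
\sI/\ell\leq C-c\,\ell^{-2}(\log\ell)^{-1/2}\,.
\]
\end{itemize}
\end{corollary}

Part ii covers stationary Markov inputs of every order and stationary inputs with independent runs, even when they are tuned to $\ell$.

\section{Proofs}\label{sec:proofs}
We take $\ell$ large throughout. Flipping, inserting or deleting one bit changes $R_L$ by $O(L\log L)\leq L^2$, and the change depends only on the bits within distance $L+2$. We begin with three consequences of a small deficit.

\begin{lemma}\label{lem:deficit}
For every input the following hold.
\begin{itemize}
\item[a)] Let $\mathcal A$ be a set of words of a common length, of probability at most $\varepsilon<\ell^{-4}$ under fair bits. Let $\mathcal C(\yb)$ be the largest number of disjoint substrings of $\yb$ that belong to $\mathcal A$. Then
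\[
\limsup_{s\to\infty}\frac{\EE\,\mathcal C(\Yb_s)}s\leq\frac{\sD+3\ell^{-3}}{\log(1/(\varepsilon\ell^4))}\,.
\]
\item[b)] If $f$ depends on $\tO(1)$ central bits and $|f|=\tO(1)$, then
\[
\frac1\ell\sum_{j=1}^\ell\EE f(X\langle j\rangle)=\EE_0f+\tO\big(\sqrt{\sD/\ell}+1/\ell\big)\,.
\]
\item[c)] For $0\leq t\leq2/\ell$,
\[
t\,\sR\leq\sD+t(\ell K-qK')+\frac{\ln2}2Vt^2\ell+\tO(\ell^{-3/2})(1+\sD)\,.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Given its length, the divergence of $\Yb_s$ from a uniform word is $\EE|\Yb_s|-H(\Yb_s\mid|\Yb_s|)=s\sD+o(s)$. The variational inequality for divergence therefore gives, for any function $G$ of words,
\begin{equation}\label{eq:DV}
\EE G(\Yb_s)\leq s\sD+o(s)+\EE\,\Lambda(|\Yb_s|)\,,\qquad\Lambda(n)\defeq\log\Big(2^{-n}\sum_{|\yb|=n}2^{G(\yb)}\Big).
\end{equation}

a) Take $G=t\,\mathcal C$ with $2^t=1/(\varepsilon\ell^4)$. A uniform word of length $n$ has $\mathcal C\geq k$ with probability at most $\binom nk\varepsilon^k$. Thus $\Lambda(n)\leq n\log(1+\ell^{-4})$, and \eqref{eq:DV} gives the claim.

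b) Take $G(\yb)=\pm t\sum_j(f(\yb\langle j\rangle)-\EE_0f)$, summed over the windows that fit in $\yb$. The bounded differences inequality gives $\Lambda(n)=\tO(t^2n)$. Optimizing $t$ shows that the sum has mean $\tO(\sqrt{\sD\ell})$ per block. The same sum over the input differs from it by $\tO(1)$ per edit.

c) Put $\gamma=tK+\frac{\ln2}2Vt^2+\ell^{-5/2}$. Since $\sum_j2^{-j}j=2$, $\sum_j2^{-j}\chi(j)=2K$ and $\sum_j2^{-j}(\chi(j)-Kj)^2=2V$, a Taylor expansion gives
\[
\sum_{j\geq1}2^{-j}\,2^{t\chi(j)1\{j\leq L\}-\gamma j}=1-(2\ln2)\,\ell^{-5/2}+\tO(\ell^{-3})\leq1\,.
\]
The summands thus form a subprobability law. A word is specified by its first bit and its run lengths. So for words of length $n$, $\EE_02^{tR_L-\gamma n}$ is twice the probability that a renewal process with this law visits $n$. Hence $\Lambda(n)\leq1+\gamma n$ for $G=tR_L$, and
\begin{equation}\label{eq:Rout}
t\,\EE R_L(\Yb_s)\leq s\sD+s\gamma(\ell-p+q)+o(s)\,.
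\end{equation}
The changes in $R_L$ caused by edits more than $3L$ apart add up. Closer pairs of edits occur with probability $\tO(\ell^{-2})$ per block. By b) and Lemma~\ref{lem:fair}, the mean change per block is therefore
\[
-pK+q(K+K')+\tO\big(\sqrt{\sD/\ell}+1/\ell\big).
\]
Divide \eqref{eq:Rout} by $s$, subtract $t$ times this change, and use $\sqrt{\sD}\leq1+\sD$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop}}
Fix an input word with blocks $\xb_1,\dots,\xb_s$; the entropies below are conditional on it. Let $\Vb_i$ be the output of block $i$, let $\phi^{(i)}$ be the value of $\phi_\ell$ at the boundary between blocks $i$ and $i+1$, and let $R$ be defined like $R_L$ but over all runs. Two edits of the same kind give the same word exactly when they fall in the same run. Hence, as in \cite{MT},
\[
H(\Vb_i)=H_b(p,q)+\sigma\log\ell-\frac\sigma\ell R(\xb_i)\,,
\]
and
\begin{equation}\label{eq:chain}
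H(\Yb_s)=\sum_iH(\Vb_i)-\sum_iH(E_i\mid E_1,\dots,E_{i-1},\Yb_s)\,.
\end{equation}
Denote the $i$th term of the last sum by $H_i$, and let $i<s$.

\subsubsection{Lower bound on $H_i$}
Suppose a run of $\xb_i\xb_{i+1}$ has $a\geq1$ bits in $\xb_i$ and $b\geq1$ bits in $\xb_{i+1}$. Let $\mathcal S$ be the event that these two blocks suffer exactly one edit and that it falls in this run. Its probability is $\sigma(1-\sigma)(a+b)/\ell$. Reveal the outputs of all other blocks, and whether $\mathcal S$ occurred. On $\mathcal S$, the edit is then in block $i$ with conditional probability $a/(a+b)$. So
\begin{equation}\label{eq:Hlow}
H_i\geq\sigma(1-\sigma)\phi^{(i)}/\ell\,.
\end{equation}
If there is no such run, then $\phi^{(i)}=0$ and we take $\mathcal S$ to be empty.

\subsubsection{Upper bound on $H_i$}
Call $i$ \emph{bad} if $\zb=\xb_i\xb_{i+1}$ has a substring of length $L$ with a period at most $4$. For bad $i$ we use $H_i\leq\log3$.

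Suppose $i$ is not bad. The conditioning in $H_i$ determines the first $2\ell-2$ bits of $\Vb_i\Vb_{i+1}$. The $k$th of these bits is $z_{k-o(k)}$, where $o$ is a step function that starts at $0$ and jumps by $E_i$ and by $E_{i+1}$ within distance $2$ of the respective edits.

Consider two edit patterns, with step functions $o$ and $o'$, that give the same $2\ell-2$ bits. The positions split into at most five intervals on which $o$ and $o'$ are both constant. Since $|o-o'|\leq4$ and $i$ is not bad, an interval on which they differ is shorter than $L$. Thus
\begin{equation}\label{eq:agree}
o(k)\neq o'(k)\quad\text{for fewer than $5L$ values of $k$.}
\end{equation}

Let $\mathcal B$ be the event that block $i$ has an edit within $12L$ of its right end and block $i+1$ has an edit within $12L$ of either end. Its probability is $\tO(\ell^{-2})$. Suppose both patterns lie outside $\mathcal B$ and $E_i\neq E_i'$. By \eqref{eq:agree}, one of them has an edit among the last $6L$ bits of block $i$, and one has an edit among the first $6L$ bits of block $i+1$. These are different patterns, since both lie outside $\mathcal B$. Say they are the unprimed and the primed one, respectively. Now apply \eqref{eq:agree} three times:
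\begin{itemize}
\item between $\ell-12L$ and $\ell-6L$ it gives $E_i'=0$;
\item between $\ell+6L$ and $\ell+12L$ it gives $E_{i+1}'=E_i$;
\item on the last $6L$ positions it gives $E_{i+1}=0$.
\end{itemize}
So each pattern has a single edit. The two edits are of the same kind and give the same word, so they fall in the same run. Outside $\mathcal B$, therefore, $E_i$ is ambiguous only on $\mathcal S$. Conditioning on whether $\mathcal B$ occurred gives
\begin{equation}\label{eq:Hup}
H_i\leq\sigma(1-\sigma)\phi^{(i)}/\ell+\tO(\ell^{-2})\,.
\end{equation}

\subsubsection{Conclusion}
Runs of length at most $L$ contribute equally to $\sum_iR(\xb_i)+\sum_i\phi^{(i)}$ and to $R_L(\xb_1\cdots\xb_s)$. Longer runs meet only blocks that belong to bad pairs. So the first quantity exceeds the second by between $0$ and $O(\ell\log\ell)$ times the number of bad indices. Combining this with \eqref{eq:chain}, \eqref{eq:Hlow} and \eqref{eq:Hup}, and averaging over the input, we get \eqref{eq:prop} with
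\[
0\leq\mathcal E\leq O(\log\ell)\Pr(i\text{ is bad})+\tO(\ell^{-2})\,.
\]
If $i$ is bad, then $\Vb_i\Vb_{i+1}$ contains a substring of length $\lfloor L/4\rfloor$ with a period at most $4$. Such words have total probability at most $2^{6-L/4}$ under fair bits. At least half of the bad indices give disjoint substrings. Lemma~\ref{lem:deficit}a) yields $\Pr(i\text{ is bad})=O((\sD+\ell^{-3})/L)$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:marker}.i}
We prove a more precise statement, which also gives the lower bound on $C$. Let $f$ be as in the theorem and put $f_*=f$, or let $f=-\phi$ and put $f_*=-\phi_L$.

\begin{lemma}\label{lem:construct}
There is $c>0$ such that, for all large $\ell$, some input satisfies
\begin{align}
\bias(f_*)&\geq c\,(\log\ell)^{-1/2}\,,\label{eq:cb}\\
\sR&=\ell K+\sigma V\ln2-qK'+O(1/\log\ell)\,,\label{eq:cR}\\
\ell\,\sD&\leq\tfrac{\ln2}2V\sigma^2+O(1/\log\ell)\,.\label{eq:cD}
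\end{align}
Any $2\ell$ consecutive bits of this input have density at most $4$ with respect to fair bits.
\end{lemma}

\subsubsection{The input}
By \eqref{eq:nondeg}, $|\psi(\theta)|<1$ for $\theta\notin\pi\mathbb Z$. Choose $g=\Theta(\log\ell)$ such that
\begin{equation}\label{eq:guard}
|\psi(\theta)|^{g-1}\leq\ell^{-4}\quad\text{whenever }\operatorname{dist}(\theta,\pi\mathbb Z)\geq\pi/8\,.
\end{equation}
A \emph{frame} consists of $N=3g$ blocks. We mark the boundaries in its middle third.

Fix an even, $2\pi$-periodic, nonzero function $\hat\kappa\geq0$ that vanishes within distance $\pi/4$ of $\pi\mathbb Z$, and whose Fourier coefficients satisfy $\sum_b|\kappa_b|\leq1/4$ and $\kappa_b=O(e^{-c'\sqrt{|b|}})$ for some $c'>0$. Rescaled copies of the bump $\exp(-1/(1-t^2))$ will do. Then $\sum_{|b|>L}|\kappa_b|$ is negligible, and so is $\sum_{|b|\leq L}\kappa_b$. For a frame $\xb$ put
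\[
Z_b(\xb)\defeq\frac1{\sqrt g}\sum_{i=g+1}^{2g}\big(f_*(\xb\langle i\ell+b\rangle)-\EE_0f_*\big),\qquad
M(\xb)\defeq\sum_{|b|\leq L}\kappa_b\big(\sin Z_b(\xb)-\EE_0\sin Z_0\big).
\]
This is the marker. It satisfies $|M|\leq1/2$ and $\EE_0M=0$.

We add a small perturbation of the run lengths. For a word $\zb$ of length at least $N(\ell-1)$, let $\zb'$ be its prefix of that length, cut into $N$ pieces of length $\ell-1$. Let $\zeta_j=1$ if $z_j=z_{j+1}$ and $\zeta_j=-1$ otherwise. Let $A_i(\zb)$ be $1/\ell$ times the sum of $\zeta_j$ over the adjacent pairs inside piece $i$, and put
\[
A\defeq\sum_{i=1}^NA_i\,,\qquad B(\zb)\defeq\frac{\sigma\ln2}\ell\big(R_L(\zb')-\EE_0R_L(\zb')\big).
\]
By the bounded differences inequality, under fair bits the event
\begin{equation}\label{eq:typ}
|B|,\ |A_1|,\dots,|A_N|\leq L^3/\sqrt\ell
\end{equation}
fails with negligible probability. Let $\Theta$ be $B-qA$ clipped to $[-1/4,1/4]$, minus the negligible constant that makes $\EE_0\Theta=0$.

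Give a frame the density $1+M+\Theta\in[0,2]$ with respect to fair bits. The input is a concatenation of independent frames, shifted by a uniform number of blocks in $\{0,\dots,N-1\}$. The bound on densities follows, since $2\ell$ consecutive bits meet at most two frames.

\subsubsection{Proof of \eqref{eq:cb}}
We sum the bias over the $N$ boundaries of a frame. The junction with the next frame contributes $O(1)$. The term $\Theta$ contributes $\tO(\ell^{-1/2})$ by the Cauchy--Schwarz inequality. The marker contributes
\[
\sqrt g\sum_{|b|\leq L}\kappa_b\,\EE_0[Z_0\sin Z_b]\,.
\]
Let $\Gamma_b$ be the covariance of $f(x)$ and $f(x\langle b\rangle)$ under fair bits. We have $f_*\to f$ in $L^2$, and $Z_0$ is bounded in $L^2$. So the central limit theorem and Gaussian integration by parts give $\EE_0[Z_0\sin Z_b]\to\Gamma_be^{-\Gamma_0/2}$ for each $b$. By dominated convergence, the sum over $b$ tends to
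\[
e^{-\Gamma_0/2}\sum_b\kappa_b\Gamma_b=\frac{e^{-\Gamma_0/2}}{2\pi}\int_{-\pi}^\pi\hat\kappa(\theta)\hat\Gamma(\theta)\,d\theta\,.
\]
The $\Gamma_b$ decay exponentially (for $f=-\phi$, by Lemma~\ref{lem:fair}), and $\Gamma_0>0$. So the spectral density $\hat\Gamma$ is analytic, nonnegative and not identically zero, and the integral is positive. Dividing by $N$ gives \eqref{eq:cb}.

\subsubsection{Proof of \eqref{eq:cR}}
Merging runs at a junction changes the mean of $R_L$ by $O(1)$. Hence
\[
N\sR=\EE_0[(1+M+\Theta)R_L]+O(1).
\]
By translation invariance, the covariance of $\sin Z_b$ and $R_L$ is the same for all $|b|\leq L$. Since $\sum_{|b|\leq L}\kappa_b$ is negligible, so is $\EE_0[MR_L]$. Lemma~\ref{lem:fair} gives $\EE_0R_L=N\ell K+O(1)$. Since $R_L(\xb)-R_L(\xb')=\tO(1)$, it also gives
\[
\EE_0[\Theta R_L]=N(\sigma V\ln2-qK')+\tO(\ell^{-1/2}).
\]
This proves \eqref{eq:cR}.

\subsubsection{Proof of \eqref{eq:cD}}
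Write $e_i=E_1+\dots+E_i$. Let $P$ be the law of the output of one frame. Let $Q$ be the law with the same length distribution that is uniform given the length. Conditioning on the shift and on the output lengths of all frames can only lower the output entropy, so
\[
N\sD\leq D(P\|Q).
\]

Fix $\yb$ of length $N\ell+k$ with $Q(\yb)>0$. To compute $P(\yb)/Q(\yb)$ we undo the edits at random. Draw $E=(E_1,\dots,E_N)$ conditioned on $e_N=k$, cut $\yb$ into parts of lengths $\ell+E_i$, and draw independent uniform $j_i\in\{1,\dots,\ell\}$. If $E_i=-1$, insert a fair bit so that it occupies position $j_i$ of part $i$. If $E_i=1$, remove bit $j_i+1$ of part $i$, and let $\zeta^{(i)}=1$ if it equalled bit $j_i$ and $\zeta^{(i)}=-1$ otherwise. Call the result $\tilde\xb$. Summing over the preimages of $\yb$ gives
\begin{equation}\label{eq:undo}
\frac{P(\yb)}{Q(\yb)}=\EE\Big[\big(1+M(\tilde\xb)+\Theta(\tilde\xb)\big)\,\Omega\Bigm|e_N=k\Big],\qquad\Omega\defeq\prod_{i:E_i=1}(1+\zeta^{(i)})\,.
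\end{equation}

Call $\yb$ \emph{typical} if it satisfies \eqref{eq:typ} and $\Pr(e_N=k)\geq\ell^{-3}$. By \eqref{eq:undo}, $P/Q\leq2^{N+1}=\ell^{O(1)}$. So atypical words have probability $\tO(\ell^{-3})$ under both laws.

Let $\yb$ be typical. Then $\Theta(\tilde\xb)=B(\yb)-qA(\yb)+\tO(1/\ell)$. Given $E$, the factors of $\Omega$ are independent with means $1+A_i(\yb)+\tO(1/\ell)$, so
\[
\EE[\Omega\mid E]=1+\sum_i1\{E_i=1\}A_i(\yb)+\tO(1/\ell)\,.
\]
The event that some $j_i$ is within $3L$ of an end of its block contributes $\tO(1/\ell)$ to this mean. Outside that event, $M(\tilde\xb)=M_E(\yb)$, where $M_E(\yb)$ is defined like $M$ with $\xb\langle i\ell+b\rangle$ replaced by $\yb\langle i\ell+e_i+b\rangle$.

We claim that the drift erases the marker:
\begin{equation}\label{eq:erase}
\EE\big[M_E(\yb)1\{e_N=k\}\big]=\tO(\ell^{-4}),\qquad\EE\big[M_E(\yb)1\{e_N=k,\ E_i=1\}\big]=\tO(\ell^{-4})\quad\text{for all }i.
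\end{equation}
Condition on $E_{g+1},\dots,E_{2g}$ and on $E_i$. Then $M_E(\yb)=\sum_{|b|\leq L}\kappa_b\,\xi(e_g+b)$ for a fixed function $\xi$ with $|\xi|\leq2$. Let $\lambda(a)$ be the conditional probability that $e_g=a$ and $e_N=k$. It is a product of two probabilities, one for the first third of the frame and one for the last third. Each is the probability that a sum of at least $g-1$ free steps takes a prescribed value.

Thus $\hat\lambda$ is the convolution of two functions bounded in modulus by $|\psi|^{g-1}$. If $\hat\kappa(\theta)\neq0$, then for every $\omega$, one of $\omega$ and $\theta-\omega$ is at distance at least $\pi/8$ from $\pi\mathbb Z$. By \eqref{eq:guard}, $|\hat\kappa\hat\lambda|\leq\ell^{-4}$ everywhere, so $|\kappa*\lambda|\leq\ell^{-4}$ pointwise. Truncating $\kappa$ to $|b|\leq L$ changes this convolution negligibly and leaves it with $\tO(1)$ nonzero entries. Summing against $\xi$ proves \eqref{eq:erase}.

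Let $\hat q(k)=\Pr(E_i=1\mid e_N=k)$, which does not depend on $i$. For typical $\yb$ we have shown that
\[
\frac{P(\yb)}{Q(\yb)}=1+B(\yb)+(\hat q(k)-q)A(\yb)+\tO(1/\ell)\,.
\]
Write $D(P\|Q)\ln2$ as the $Q$-mean of $u\ln u-u+1$, where $u=P/Q$. Atypical words contribute $\tO(\ell^{-3})$, so
\[
D(P\|Q)\ln2\leq\tfrac12\,\EE_Q\big(B+(\hat q-q)A\big)^2+\tO(\ell^{-3/2})\,.
\]
Under $Q$, the pair $(A,B)$ is independent of the length. The variable $\hat q$ is a conditional mean of $N^{-1}\sum_i1\{E_i=1\}$, so it has mean $q$ and variance at most $1/N$. Also $\EE_QA^2\leq N/\ell$, and $\EE_QB^2=(\sigma\ln2)^2VN/\ell+\tO(\ell^{-2})$ by Lemma~\ref{lem:fair}. Therefore
\[
D(P\|Q)\leq\frac{\ln2}2V\sigma^2\frac N\ell+O(1/\ell)\,.
\]
This proves \eqref{eq:cD}, and with it Lemma~\ref{lem:construct} and Theorem~\ref{thm:marker}.i.

\subsection{Proof of Theorem~\ref{thm:marker}.ii}
Put $\beta=(\log\ell)^{-1/11}$. Replacing $f$ by $1-f$ if necessary, suppose that $\bias(f)\geq\beta$. We show that $\sD\geq\ell^{-o(1)}$, uniformly in the input and in $f$.

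The plan is to amplify the bias by squaring and averaging. Each round triples the logarithm of the signal-to-noise ratio, but only doubles the logarithm of the attenuation caused by the drift. After enough rounds the bias can be seen in the output.

Set
\[
h=\lceil\log\ell\rceil,\qquad m_0=\lceil\beta^{-2}\log^2h\rceil,\qquad d_0=m_0\lceil4\log\log\ell\rceil\,.
\]
Let $J$ be the least integer with $(3/2)^J\geq d_0$, and put $d=2^Jd_0$. Since $d_0=h^{2/11+o(1)}$ and $\log9/\log(3/2)<5.42$,
\begin{equation}\label{eq:J}
d\leq3^J,\qquad9^J\leq h^{0.99}\,.
\end{equation}

We work with functions of a binary array $(\omega_{i,j})_{i\geq1,\,j\in\mathbb Z}$. For such a function $F$, write $\EE_XF$ for its mean on the array $\omega_{i,j}=X_{i\ell+j}$. Let $T_kF$ be obtained from $F$ by substituting $\omega_{i,j-1}$ for $\omega_{i,j}$ in all rows $i\geq k$, and put $T=T_1$. Let $\tau F$ be obtained by substituting $\omega_{i+1,j}$ for $\omega_{i,j}$. Then $\tau$ commutes with $T$, and $\EE_X\tau F=\EE_XF$.

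The degree of $F$ is its degree as a multilinear polynomial in the variables $(-1)^{\omega_{i,j}}$. We use two standard inequalities, valid for $P\geq2$:
\begin{align}
\|F\|_P&\leq(P-1)^{(\deg F)/2}\|F\|_2\,,\label{eq:bonami}\\
\Big\|\sum_i\xi_i\Big\|_P^2&\leq4P\sum_i\|\xi_i\|_P^2\quad\text{for independent centered }\xi_i\,.\label{eq:MZ}
\end{align}
The first is Bonami's inequality \cite[Theorem 9.21]{OD}, which extends to infinitely many variables by taking limits. The second follows from symmetrization and Khintchine's inequality.

\subsubsection{Amplification}
Let $F_0=2/\beta$ if the average of $f$ over the first $m_0$ rows is at least $\EE_0f+\beta/2$, and let $F_0=0$ otherwise. Since $0\leq f\leq1$ and $\bias(f)\geq\beta$, we have $\EE_XF_0\geq1$. Hoeffding's inequality gives $\EE_0F_0\leq(2/\beta)e^{-m_0\beta^2/2}\leq h^{-20}$.

Choose the scales
\[
b_0=h^{17},\quad t_0=h^{31},\qquad b_r=h^{3^r+1},\quad t_r=b_r^2\quad(r\geq1),
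\]
and put $w_0=1$, $w_{r+1}=b_rw_r$ and $m_{r+1}=t_rm_r$. Since $m_0\leq h$,
\begin{equation}\label{eq:diffusive}
m_r\leq w_r^2/h^2\qquad(r\geq1).
\end{equation}

Let $\rho_w$ be the law of a sum of $h$ independent uniform variables on $\{-w,\dots,w\}$. It is supported on $[-hw,hw]$, and
\begin{equation}\label{eq:kernel}
\rho_w\leq\frac1{2w},\qquad\rho_w(a)\geq\frac1{6hw}\ \text{ for }|a|\leq w,\qquad|\hat\rho_w(\theta)|\leq2^{-h}\ \text{ for }\frac\pi w\leq|\theta|\leq\pi\,.
\end{equation}
For the middle bound, note that the sum of $h-1$ of the variables is symmetric and unimodal, so it lies in $[0,w]$ with probability at least $1/(2h)$. For the last bound, note that each variable has characteristic function at most $\pi/(2w|\theta|)$ in modulus.

For $0\leq r<J$ define
\begin{equation}\label{eq:rec}
G_r=\frac{12hb_r}{t_r}\sum_{i=0}^{t_r-1}\tau^{im_r}\sum_a\rho_{w_{r+1}}(a)\,T^a(F_r-\EE_0F_r)\,,\qquad F_{r+1}=G_r^2\,.
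\end{equation}
Then $F_r\geq0$ has degree at most $2^rd_0$, and it involves only rows $i\leq m_r$ and columns $|j|\leq2hw_r$.

First we show that $F_r$ is small under fair bits. Split the sum in \eqref{eq:rec} according to $a$ modulo $5hw_r$. Within each class the terms are independent. For $2\leq P\leq h$, \eqref{eq:MZ}, \eqref{eq:kernel} and the Cauchy--Schwarz inequality over the classes give
\[
\|G_r\|_P^2\leq(12hb_r)^2\cdot5hw_r\cdot4P\cdot\frac{4\|F_r\|_P^2}{2t_rw_{r+1}}\leq h^5\,\frac{b_r}{t_r}\,\|F_r\|_P^2\,.
\]
Put $\varepsilon_r=\|F_r\|_{2^{J+1-r}}$. By \eqref{eq:J} the exponent is at most $h$, so $\varepsilon_{r+1}\leq h^5(b_r/t_r)\varepsilon_r^2$. Starting from $\varepsilon_0\leq h$, we obtain
\begin{equation}\label{eq:small}
\varepsilon_r\leq h^{-3^r-4}\qquad(1\leq r\leq J).
\end{equation}
In particular, $\EE_0F_r\leq1/(12hb_r)$ for all $0\leq r<J$.

Next we show that $F_r$ is not small under the input:
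\begin{equation}\label{eq:large}
\EE_XT^aF_r\geq1\qquad(0\leq a<w_r).
\end{equation}
This holds for $r=0$. Assume it for $r$, and let $0\leq a'<w_{r+1}$. Since $F_r\geq0$, in the expansion of $T^{a'}G_r$ we may discard all translates of $F_r$ except the $w_r$ covered by \eqref{eq:large}. By \eqref{eq:kernel},
\[
\EE_XT^{a'}G_r\geq12hb_r\Big(\frac{w_r}{6hw_{r+1}}-\EE_0F_r\Big)\geq1\,.
\]
Jensen's inequality now gives \eqref{eq:large} for $r+1$. This step uses only positivity, which is why no dependence in the input can defeat it.

\subsubsection{Attenuation}
Put $m=m_J$. Averaging over the drift of the first $m$ boundaries is the operator
\[
\cW\defeq\prod_{k=1}^m\big(pT_k^{-1}+1-\sigma+qT_k\big).
\]
The operators $T_1,\dots,T_m$ are commuting unitaries on $L^2$. So each $F$ has a spectral measure on $(\mathbb R/2\pi\mathbb Z)^m$, whose support we denote by $\spec F$. In this representation $\cW$ is multiplication by $\prod_k\psi(\theta_k)$. Because the $T_k$ respect products,\footnote{Take smooth functions $\hat u,\hat v$ equal to $1$ on $\spec F,\spec G$ and supported nearby, and a smooth $\hat z$ vanishing on the sum of their supports. With multi-indices, $\sum_cz_cT^c(FG)=\sum_{a,b}\big(\sum_cz_cu_{a-c}v_{b-c}\big)T^aF\,T^bG$. The bracket has Fourier transform $\hat z(\theta+\theta')\hat u(\theta)\hat v(\theta')=0$.}
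\begin{equation}\label{eq:sumset}
\spec(FG)\subset\spec F+\spec G\qquad(F,G\in L^4).
\end{equation}

Let $\Pi_r$ be the spectral projection onto $|\theta_1|\leq\pi/w_{r+1}$. Put $\tilde F_0=F_0$. Define $\tilde G_r$ by \eqref{eq:rec} with $F_r-\EE_0F_r$ replaced by $\Pi_r(\tilde F_r-\EE_0F_r)$, and put $\tilde F_{r+1}=\tilde G_r^2$. Spectral projections of $T$ preserve every closed subspace that is invariant under $T^{\pm1}$. So $\tilde F_r$ also has degree at most $2^rd_0$ and involves only rows $i\leq m_r$.

Let $\delta_r=\|F_r-\tilde F_r\|_2$. By \eqref{eq:kernel} and $2^{-h}\leq1/\ell$,
\[
\|G_r-\tilde G_r\|_2\leq12hb_r(\delta_r+h/\ell).
\]
We have $\|G_r\|_2\leq1$. As long as the right-hand side above is at most $1$, H\"older's inequality and \eqref{eq:bonami} with $P=4$ give
\[
\delta_{r+1}\leq3^{d+1}\cdot12hb_r(\delta_r+h/\ell).
\]
The product of the factors $3^{d+1}\cdot12hb_r$ over $r<J$ is $\ell^{o(1)}$ by \eqref{eq:J}. By induction the proviso always holds, and
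\begin{equation}\label{eq:approx}
\delta_J\leq\ell^{-1+o(1)}\,.
\end{equation}

We claim that every $\theta\in\spec\tilde F_r$ can be written as $\theta'+\theta''$ modulo $2\pi$, where $\theta'$ has at most $2^rm_0$ nonzero coordinates and $\theta''\in\mathbb R^m$ has Euclidean norm at most $(2^{r+1}-2)\pi/h$.

For $r=0$ this holds because $T_kF_0=F_0$ for $k>m_0$. Consider the passage from $r$ to $r+1$. Subtracting a constant adds at most the point $0$ to the spectrum. Applying $\Pi_r$ and summing over $a$ keeps only points with $|\theta_1|\leq\pi/w_{r+1}$. Since $T_k\tau^n=\tau^nT_{\max(k-n,1)}$, applying $\tau^n$ moves the coordinates $n$ places to the right and fills the first $n$ places with $\theta_1$. Here $n<m_{r+1}$, so by \eqref{eq:diffusive} the new coordinates have norm at most $\pi/h$. We add them to $\theta''$. Summing over $i$ keeps the spectrum inside the union of those of the terms. Finally, squaring doubles both bounds by \eqref{eq:sumset}. This proves the claim.

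For $r=J$ the norm of $\theta''$ is at most $1$, by \eqref{eq:J}. Since $(p,q)$ is regular, there is $c_0>0$ with $|\psi(\theta)|\geq e^{-c_0\min(1,\theta^2)}$ for all real $\theta$. Hence
\begin{equation}\label{eq:atten}
\prod_{k=1}^m|\psi(\theta_k)|\geq e^{-c_0(2^Jm_0+1)}\geq e^{-c_0d}\qquad\text{on }\spec\tilde F_J\,.
\end{equation}

\subsubsection{Inverting the drift}
Put $n_0=\lceil he^{2c_0d}\rceil$ and
\[
U\defeq\cW^*\sum_{n=0}^{n_0-1}(1-\cW\cW^*)^nF_J\,.
\]
Then $F_J-\cW U=(1-\cW\cW^*)^{n_0}F_J$. By \eqref{eq:approx} and \eqref{eq:atten},
\[
\|F_J-\cW U\|_2\leq\delta_J+e^{-h}\|\tilde F_J\|_2\leq\ell^{-1+o(1)}\,.
\]
By \eqref{eq:small} and \eqref{eq:J}, $\|U\|_2\leq n_0h^{-d-4}$. Since $U$ has degree at most $d$, \eqref{eq:bonami} gives
\[
\|U\|_h\leq n_0h^{-d/2-4}\leq2^{-6}.
\]
By Markov's inequality, under fair bits,
\begin{equation}\label{eq:null}
\Pr(U\geq1/2)\leq2^{-5h}\leq\ell^{-5}\,.
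\end{equation}

The functions $U$ and $F_J-\cW U$ have degree at most $d$. They involve only rows $i\leq m$ and columns $|j|\leq w\defeq2hw_J+2n_0m$. Since $\log(mw)=O(3^J\log h)$, the number of available monomials is at most $(3mw)^d=\ell^{o(1)}$ by \eqref{eq:J}. The supremum norm of either function is at most the square root of this number times its $L^2$ norm. Together with \eqref{eq:large}, this gives
\begin{equation}\label{eq:sup}
\|U\|_\infty\leq\ell^{o(1)},\qquad\EE_X\cW U\geq1-o(1)\,.
\end{equation}

\subsubsection{The test}
Let $Y_1Y_2\cdots$ be the output of blocks $1,2,\dots$, and let $U(Y)$ be the value of $U$ on the array $(Y_{i\ell+j})$. Except with probability $\ell^{-1+o(1)}$, no edit in the first $m+1$ blocks lies within $w+m+1$ of a boundary. In that case
\[
Y_{i\ell+j}=X_{i\ell+j-(E_1+\dots+E_i)}\qquad(i\leq m,\ |j|\leq w),
\]
so $U(Y)$ equals $\prod_kT_k^{E_k}U$ evaluated on the input array. The $E_k$ are independent of the input. By \eqref{eq:sup} we get $\EE U(Y)\geq3/4$, and therefore
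\[
\Pr(U(Y)\geq1/2)\geq\frac1{4\|U\|_\infty}\geq\ell^{-o(1)}\,.
\]

Let $\mathcal A$ be the set of words $\yb$ of length $(m+1)\ell$ with $U(\yb)\geq1/2$. Since $w<\ell/2$, the array entries used by $U$ are distinct bits of $\yb$. So $\mathcal A$ has probability at most $\ell^{-5}$ under fair bits, by \eqref{eq:null}. By stationarity, the output read from any block boundary begins with a word of $\mathcal A$ with probability at least $\ell^{-o(1)}$. Boundaries that are $2(m+1)$ blocks apart give disjoint substrings, and $m=\ell^{o(1)}$. Lemma~\ref{lem:deficit}a) yields $\sD\geq\ell^{-o(1)}$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:cap}}
\begin{itemize}
\item[i.] Take the input of Lemma~\ref{lem:construct} with $f=-\phi$. By its density bound and Lemma~\ref{lem:fair}, both $\EE\phi_\ell(X)-\EE\phi_L(X)$ and $\EE_0\phi_L-K'$ are negligible. Substituting \eqref{eq:cb}--\eqref{eq:cD} into \eqref{eq:prop} and using $\mathcal E\geq0$, we get
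\[
\sI\geq\ell-\sigma\log\ell+c_1+\frac{c_2+c\,\sigma^2(\log\ell)^{-1/2}-O(1/\log\ell)}\ell\,.
\]
This is the lower bound on $\eta_\ell$.

For the upper bound, take any input. Let $\epsilon=c_3/\log^2\ell$, where the constant $c_3$ exceeds the constant in the term $O(\sD/\log^2\ell)$ of Proposition~\ref{prop} by $2$. Apply Lemma~\ref{lem:deficit}c) with $t=\sigma/((1-\epsilon)\ell)$, multiply by $1-\epsilon$, and substitute into \eqref{eq:prop}. The result is
\begin{equation}\label{eq:conv}
\sI\leq\ell-\sigma\log\ell+c_1+\frac{c_2+\sigma^2\big(K'-\EE\phi_\ell(X)\big)+O(1/\log^2\ell)}\ell-\frac{\sD}{\log^2\ell}\,.
\end{equation}
Since $\phi_\ell\geq0$ and $\sD\geq0$, this gives $\eta_\ell=O(1)$.

\item[ii.] If $\sD>\ell^{-1/2}$, then \eqref{eq:conv} gives $\sI\leq\ell-\sigma\log\ell+c_1+c_2/\ell$. Otherwise, apply Theorem~\ref{thm:marker}.ii to $\phi_k/(2k)$ with $k=\lceil\log\log\ell\rceil$. With Lemma~\ref{lem:fair} we obtain
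\[
\EE\phi_\ell(X)\geq\EE\phi_k(X)\geq K'-O(k2^{-k/2})-2k(\log\ell)^{-1/11}=K'-o\big((\log\ell)^{-1/12}\big).
\]
Substituting into \eqref{eq:conv} finishes the proof.
\end{itemize}

\subsection{Proof of Corollary~\ref{cor}}
\begin{itemize}
\item[i.] The rate of fair bits with side information was computed in \cite[Theorem 1.i]{MT}. It shows that, for all $p,q$,
\[
C_{SI}\geq1-\sigma\frac{\log\ell}\ell+\frac{p(K-1)+q(K+1)}\ell-O(\ell^{-2})\,.
\]
By Theorem~\ref{thm:cap}.i, the right-hand side is at least $C+H_b(p,q)/\ell-O(\ell^{-2})$. The reverse inequality is \eqref{eq:sandwich}.

\item[ii.] If $\sD\leq\ell^{-1/2}$, then Lemma~\ref{lem:deficit}b) and invariance under the one-bit shift give
\[
\EE\phi_\ell(X)\geq\EE\phi_L(X)=K'+\tO(\ell^{-3/4}).
\]
If $\sD>\ell^{-1/2}$, the last term of \eqref{eq:conv} outweighs $\sigma^2K'/\ell$. In both cases,
\[
\sI\leq\ell-\sigma\log\ell+c_1+\frac{c_2+O(1/\log^2\ell)}\ell\,.
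\]
Comparison with Theorem~\ref{thm:cap}.i gives the claim.
\end{itemize}

\appendix
\begin{lemma}\label{lem:fair}
Under fair bits the following hold.
\begin{itemize}
\item[a)] $\EE_0\phi=K'$ and $\|\phi-\phi_k\|_2=O(k2^{-k/2})$.
\item[b)] For words of length $n$ with $\ell\leq n\leq\ell^2$, $R_L$ has mean $Kn+O(1)$ and variance $Vn+\tO(1)$.
\item[c)] Let position $j$ be more than $2L$ from both ends of a word. Up to negligible errors, deleting bit $j$ changes $R_L$ by $-K$ on average, duplicating it changes $R_L$ by $K+K'$ on average, and $\EE_0[\zeta_jR_L]=K'$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
a) A run straddles the origin with probability $1/2$. Given this, $a$ and $b$ are independent with law $(2^{-t})_{t\geq1}$. Hence
\[
\EE_0\phi=\frac12\sum_{t\geq1}\big((t-1)-2\big)2^{-t}\chi(t)=K'\,.
\]
The second statement holds because $0\leq\phi-\phi_k\leq(a+b)1\{\max(a,b)>k\}$.

b) Apart from the two end runs, $R_L$ is a sum over positions of the value of $\chi$ on the run that starts there, counted when that run has length at most $L$. Each term depends on $L+2$ consecutive bits. A run of length $t$ starts at a given interior position with probability $2^{-t-1}$, which gives the mean.

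Since the terms are $\tO(1)$ and have dependence range $\tO(1)$, the variance is $V_Ln+\tO(1)$, where $V_L$ is the asymptotic variance per bit. Run lengths are independent with law $2^{-t}$ and mean $2$. The central limit theorem for renewal rewards therefore gives
\[
V_L=\frac12\sum_{t\geq1}2^{-t}\big(\chi(t)1\{t\leq L\}-K_Lt\big)^2,\qquad K_L=\sum_{t\leq L}2^{-t-1}\chi(t)\,.
\]
Both $K_L-K$ and $V_L-V$ are negligible.

c) Deleting a bit leaves a uniform word that is one bit shorter, so the mean change is $-K_L$. Bit $j$ lies in a run of length $t\leq L$ with probability $t2^{-t-1}$. Up to a negligible error, duplicating it changes $R_L$ on average by
\[
\sum_{t\geq1}t2^{-t-1}\big(\chi(t+1)-\chi(t)\big)=\sum_{t\geq1}(t-2)2^{-t-1}\chi(t)=K+K'\,.
\]
Finally, the $\zeta_j$ are independent signs, and changing $\zeta_j$ from $-1$ to $1$ merges two runs of independent lengths $a$ and $b$. Up to a negligible error,
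\[
\EE_0[\zeta_jR_L]=\tfrac12\,\EE[\chi(a+b)-\chi(a)-\chi(b)]=K'\,.
\]
\end{IEEEproof}

\end{document}
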